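# EXACT MINIMAX BIAS IN GAUSSIAN ORTHOGONAL REGRESSION WITH KNOWN ERROR VARIANCE AND MODERATE CONTAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamar (1992) found the orthogonal regression M-estimate with the smallest maximum bias over an epsilon-contamination neighborhood of the Gaussian structural model. We solve the corresponding problem among all estimates, in every dimension. The error variance, the fraction of contamination and a lower bound for the signal-to-noise ratio are given; the mean and covariance of the signal are otherwise unknown. The fraction of contamination must lie below an explicit threshold, which exceeds the breakdown point of every orthogonal regression M-estimate.

The minimax bias has a closed form that does not involve the dimension. It is attained by the center of the smallest spherical cap containing the normals of all models compatible with the data. As an angle it is of order $\epsilon$, whereas the best M-estimate has bias of order $\sqrt\epsilon$.

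A second estimate requires none of the three given quantities. Below the same threshold it is minimax among equivariant estimates for bivariate data, and in any dimension the sine of its maximum angular bias is at most $\sqrt2$ times the optimal value.

*Key words and phrases.* Minimax bias, orthogonal regression, errors-in-variables, contamination neighborhood, circumradius.

## 1. Introduction

We study how accurately a hyperplane can be recovered when all variables are measured with error and some observations are outliers. In the Gaussian structural model an observation in $R^{p+1}$, $p\ge1$, is

$$Z=z+\varepsilon,\qquad \beta_0'z=\alpha_0,\qquad \|\beta_0\|=1,\tag{1}$$

with $z\sim N(\mu,\Sigma)$ independent of $\varepsilon\sim N(0,\sigma^2I)$. Thus $\Sigma\beta_0=0$. The next eigenvalue $\lambda_1$ of $\Sigma$ is assumed positive, and $\beta_1$ denotes a corresponding unit eigenvector. We call $F_0=N(\mu,\Sigma+\sigma^2I)$ a *central model*, with *normal* $\beta(F_0)=\pm\beta_0$ and *signal-to-noise ratio* $\Delta(F_0)=\sqrt{\lambda_1}/\sigma$. Let $\mathscr M(\sigma,\Delta)$ be the set of central models with error variance $\sigma^2$ and signal-to-noise ratio at least $\Delta>0$.

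The data $Z_1,\dots,Z_n$ are drawn independently from a member of Huber's (1964) neighborhood

$$\mathscr F_\epsilon(F_0)=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ arbitrary}\},\qquad 0<\epsilon<1/2.\tag{2}$$

For unit vectors, $\angle(a,b)=\arccos|a'b|$ is the angle between the lines they span. The *maximum angular bias* of an estimate $\hat\beta_n$ is

$$\Theta(\hat\beta;\epsilon,F_0)=\sup_{F\in\mathscr F_\epsilon(F_0)}\ \operatorname*{ess\,sup}\ \limsup_{n\to\infty}\angle(\hat\beta_n,\beta_0),\tag{3}$$

where the essential supremum is over sample sequences from $F$. When $\hat\beta_n$ has an almost sure limit $\hat\beta(F)$, the maximum bias used by Zamar (1989, 1992) is $\overline B=1-\cos\Theta$. The two criteria therefore rank estimates in the same way.

Orthogonal regression M-estimates minimize the sum of a loss function of the orthogonal residuals. Zamar (1992, Theorem 2 and the discussion following it) showed that, for known $\sigma$, the best loss is a jump function. Let $s(\epsilon)>0$ be the number for which $N(0,1)$ and $N(0,1+s(\epsilon))$ are at total variation distance $\epsilon/(1-\epsilon)$. The best M-estimate has maximum angular bias $\theta_M$, where

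$$\sin\theta_M=\sqrt{s(\epsilon)}/\Delta,\qquad \Delta=\Delta(F_0),\tag{4}$$

if $s(\epsilon)<\Delta^2$. Otherwise every M-estimate breaks down. In contrast with Huber's theorem on the median, this optimality holds only within one family of estimates.

Other robust fits for (1) were proposed by Fekri and Ruiz-Gazen (2004) and Maronna (2005). The comparisons with *all* estimates that we know of, and that bear on this problem, hold up to constant factors. He and Simpson (1993) gave a general two-point lower bound for contamination bias and showed that minimum variation distance estimates come within a dimension-free factor of it; see also Donoho and Liu (1988). In ordinary regression, the projection estimates of Maronna and Yohai (1993) come within a factor of about two of the lower bound. Chen, Gao and Ren (2018) found the minimax error for principal subspaces of a centered spiked Gaussian model up to unspecified constants; its contamination term is of order $\epsilon$. Adrover and Ruiz (2025) computed the maximum bias of the underlying depth estimate of scatter for known location.

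Here we find the exact value. Put $c(\Delta)=\Delta^2/(2\sqrt{1+\Delta^2})$ and assume that

$$\tan\frac{\pi\epsilon}{2(1-\epsilon)}<\frac{\sqrt3}{2}\,c(\Delta).\tag{5}$$

We prove that the minimax angular bias over $\mathscr M(\sigma,\Delta)$, among all estimates and for all $p$, is the angle $\theta^*=\theta^*(\epsilon,\Delta)\in(0,\pi/6)$ given by

$$\sin2\theta^*=\frac{2\sqrt{1+\Delta^2}}{\Delta^2}\,\tan\frac{\pi\epsilon}{2(1-\epsilon)}.\tag{6}$$

Condition (5) holds whenever some M-estimate has not broken down.

The lower bound is the two-point argument of Huber and of He and Simpson. The difficulty lies in attaining it. Comparing two models at a time bounds the *diameter* of the set of normals that could have produced the data, whereas the bias is governed by its *radius*. Moreover, the competing models may all have different means and covariances. Our main tool is a sharp inequality for testing many normal means (Lemma 3), which eliminates these nuisance parameters.

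Section 2 defines the estimate and bounds its bias. Section 3 proves its optimality and compares it with M-estimates. Section 4 treats unknown $\Delta$, $\sigma$ and $\epsilon$. The lemmas are in the Appendix.

## 2. The enclosing cap estimate and its maximum bias

In this section and the next, $\sigma$, $\epsilon$ and $\Delta$ are given. Let $\mathscr A$ be the class of intersections of at most $p$ sets $\{z:Q(z)>0\}$, where each $Q$ is a polynomial of degree at most two. This is a Vapnik–Chervonenkis class. Hence, for every $F$, the empirical distribution $F_n$ satisfies

$$\sup_{A\in\mathscr A}|F_n(A)-F(A)|=O\big(\sqrt{(\log n)/n}\big)\quad\text{almost surely}\tag{7}$$

[Vapnik and Chervonenkis (1971)].

A distribution $F$ belongs to $\mathscr F_\epsilon(G)$ exactly when $(1-\epsilon)G\le F$. Accordingly, call $G\in\mathscr M(\sigma,\Delta)$ *$\delta$-compatible* with $F$ if

$$(1-\epsilon)G(A)\le F(A)+\delta\qquad\text{for all }A\in\mathscr A.\tag{8}$$

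The class $\mathscr A$ contains the sets on which one Gaussian density exceeds up to $p$ others. The use of such comparison sets goes back to Yatracos (1985).

Let $S_\delta(F)$ be the closure of the set of normals of the $\delta$-compatible models, and let $\delta_n=n^{-1/2}\log n$. The *enclosing cap estimate* $\hat\beta_n^*$ is any solution of

$$\min_{\|b\|=1}\ \max_{\beta\in S_{\delta_n}(F_n)}\angle(b,\beta).\tag{9}$$

If $S_{\delta_n}(F_n)$ is empty, every unit vector counts as a solution. The set of solutions is equivariant under translations and orthogonal transformations. The proof of the next theorem occupies the Appendix.

**THEOREM 1.** *Suppose that (5) holds, that $F_0\in\mathscr M(\sigma,\Delta)$ and that $F\in\mathscr F_\epsilon(F_0)$.*

(a) *Up to sign, $\hat\beta_n^*$ converges almost surely to a nonrandom vector $\hat\beta^*(F)$, and $\hat\beta^*(F_0)=\pm\beta_0$.*

(b) *$\angle(\hat\beta^*(F),\beta_0)\le\theta^*(\epsilon,\Delta)$.*

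**REMARK 1.** No bound is placed on $\mu$ or on the larger eigenvalues of $\Sigma$, and the estimate is given none of the eigenvectors.

*The origin of formula (6).* Let $(Y,X)$ be bivariate Gaussian with covariance matrix $\sigma^2[(1+\Delta^2)I-\Delta^2\beta\beta']$, where $\beta=(\cos\theta,\mp\sin\theta)'$. Then $\operatorname{Cov}(Y,X)=\pm\sigma^2\Delta^2\sin\theta\cos\theta$ and the determinant is $\sigma^4(1+\Delta^2)$. The correlation $r$ therefore satisfies

$$r/\sqrt{1-r^2}=\pm c(\Delta)\sin2\theta.\tag{10}$$

Define

$$g_\Delta(\theta)=\frac2\pi\arcsin|r|=\frac2\pi\arctan[c(\Delta)\sin2\theta].\tag{11}$$

This function increases with $\Delta$ and, on $[0,\pi/4]$, with $\theta$. Equation (6) says that $g_\Delta(\theta^*)=\epsilon/(1-\epsilon)$, and (5) says that $\theta^*<\pi/6$.

*Behavior for small $\epsilon$.* Write $\phi$ and $\Phi$ for the standard normal density and distribution function. As $\epsilon\to0$,

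$$\theta^*\sim\frac\pi2\,\frac{\sqrt{1+\Delta^2}}{\Delta^2}\,\epsilon,\qquad\qquad \theta_M\sim\frac1\Delta\sqrt{\frac{\epsilon}{\phi(1)}}.$$

Thus $\overline B$ is $O(\epsilon^2)$ for the enclosing cap estimate, while it is of exact order $\epsilon$ for the best M-estimate.

## 3. Bias robustness among all estimates

We now remove from Zamar's optimization problem any restriction on the form of the estimate.

**PROBLEM P.** Given $\sigma$, $\epsilon$ and $\Delta$, minimize $\sup_{F_0\in\mathscr M(\sigma,\Delta)}\Theta(\hat\beta;\epsilon,F_0)$ over all estimates $\hat\beta_n$.

Our main result solves this problem under (5), together with its version for equivariant estimates at a fixed central model.

**THEOREM 2.** *Let $p\ge1$ be arbitrary.*

(a) *If (5) holds, then $\hat\beta_n^*$ solves Problem P, and the minimum is $\theta^*(\epsilon,\Delta)$.*

(b) *If (5) holds, $F_0\in\mathscr M(\sigma,\Delta)$ and $\Delta(F_0)=\Delta$, then every translation and orthogonally equivariant estimate satisfies*

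$$\Theta(\hat\beta;\epsilon,F_0)\ \ge\ \Theta(\hat\beta^*;\epsilon,F_0)=\theta^*(\epsilon,\Delta).$$

(c) *If $s(\epsilon)\le\Delta^2$, then (5) holds and, with $\theta_M$ as in (4), $\sin2\theta^*\le(\pi/4)\sin\theta_M$. In particular, $\sin\theta^*<\frac12\sin\theta_M$.*

**PROOF.** Take $F_0$ as in (b). Rotate it about $\mu$ through the angle $2\theta^*$ in the plane of $\beta_0$ and $\beta_1$, and call the result $F_1$. In that plane use coordinates $(Y,X)$ centered at $\mu$, with the $Y$-axis bisecting the two normals. Under the two models $(Y,X)$ has the same variances and opposite correlations, given by (10) with $\theta=\theta^*$. The remaining coordinates are independent of $(Y,X)$ and have the same law under both models.

The sign of $XY$ thus determines which of the densities $f_0,f_1$ is larger. By Sheppard's formula for quadrant probabilities,

$$\int\max(f_0,f_1)=2\Big(\frac12+\frac1\pi\arcsin|r|\Big)=1+g_\Delta(\theta^*)=\frac1{1-\epsilon}.$$

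So $(1-\epsilon)\max(f_0,f_1)$ is the density of a distribution in $\mathscr F_\epsilon(F_0)\cap\mathscr F_\epsilon(F_1)$. The triangle inequality gives, for every estimate,

$$\Theta(\hat\beta;\epsilon,F_0)+\Theta(\hat\beta;\epsilon,F_1)\ge2\theta^*.$$

For an equivariant estimate the two terms are equal. Together with Theorem 1, this proves (a) and (b).

For (c), let $v(x)$ be the total variation distance between $N(0,1)$ and $N(0,e^{2x})$, $x>0$. Then $v(x)=\max_t2[\Phi(te^x)-\Phi(t)]$, and the maximum is attained at $t^2=2x/(e^{2x}-1)$. Hence

$$v'(x)=2t\phi(t)=\Big(\frac{2x}{\pi\sinh x}\Big)^{1/2}\exp\Big(-\frac x2\coth x\Big).$$

The logarithmic derivative of $v'(x)\cosh^2(x/2)$ is

$$\frac1{2x}-\frac1{\sinh x}+\frac{x}{2\sinh^2x}=\frac{(\sinh x-x)^2}{2x\sinh^2x}>0.$$

The derivative of $v(x)-\tanh(x/2)$ can therefore change sign only from negative to positive. Since this difference vanishes at $0$ and at $\infty$, we have $v(x)\le\tanh(x/2)$.

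For $0<u<1$, the partial fraction expansion of the tangent gives the bound of Becker and Stark (1978),

$$\tan\frac{\pi u}2=\frac{4u}\pi\sum_{k=1,3,5,\dots}\frac1{k^2-u^2}\le\frac\pi2\,\frac u{1-u^2}.$$

Take $e^{2x}=1+s$, $s=s(\epsilon)$, and $u=\tanh(x/2)$. Because $c(\Delta)/\Delta$ is increasing and $s\le\Delta^2$,

$$\tan\frac{\pi\epsilon}{2(1-\epsilon)}\le\frac\pi4\sinh x=\frac\pi4\,c(\sqrt s)\le\frac\pi4\,c(\Delta)\,\frac{\sqrt s}\Delta .$$

As $\pi/4<\sqrt3/2$, this gives (5) and the bound for $\sin2\theta^*$. The last assertion follows from $\cos\theta^*>\sqrt3/2$. □

*Comparison with the best M-estimate.* Since $1-\cos\theta$ is a convex function of $\sin^2\theta$, part (c) shows that $\overline B$ is reduced by a factor of more than four whenever $s(\epsilon)\le\Delta^2$. The factor tends to infinity as $\epsilon\to0$. Table 1 shows some angles; its last row refers to the estimate of Theorem 3.

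**TABLE 1.** *Maximum angular bias in degrees, $\Delta=3$*

| $\epsilon$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 | 0.35 |
|---|---|---|---|---|---|---|
| Best M-estimate | 3.9 | 9.5 | 14.8 | 27.2 | 52.7 | breakdown |
| Minimax value $\theta^*$ | 0.3 | 1.7 | 3.6 | 8.5 | 17.0 | 26.2 |
| Upper bound without tuning | 0.5 | 2.4 | 5.0 | 12.0 | 24.5 | 38.7 |

*The range of contamination covered.* By part (c), the threshold defined by (5) is larger than the breakdown point of every M-estimate, for every $\Delta$. At that breakdown point the minimax bias is still below 30 degrees. Table 2 compares the two levels.

**TABLE 2.** *Fractions of contamination*

| $\Delta$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Largest breakdown point of an M-estimate [Zamar (1992)] | 0.14 | 0.27 | 0.33 | 0.44 |
| Supremum of the $\epsilon$ satisfying (5) | 0.16 | 0.30 | 0.36 | 0.46 |

## 4. Some extensions

*Unknown signal-to-noise ratio.* Zamar's estimate requires $\sigma$ and $\epsilon$ but not $\Delta$. With the same information, one can let $G$ in (8) range over all central models with error variance $\sigma^2$.

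If $G$ is $\delta$-compatible with $F\in\mathscr F_\epsilon(F_0)$, then by (22) in the Appendix its total variation distance from $F_0$ is at most $\epsilon/(1-\epsilon)+O(\delta)$. The same holds for every one-dimensional projection. Two univariate normal laws with given variances are closest when their means agree, so

$$\operatorname{Cov}_G(Z)\ge\frac{\operatorname{Cov}_{F_0}(Z)}{1+s(\epsilon)+o(1)}\qquad\text{as }\delta\to0.$$

Suppose that $1+\Delta_1^2=[1+\Delta(F_0)^2]/[1+s(\epsilon)]$ defines a number $\Delta_1>0$ satisfying (5), as it does for small $\epsilon$. Comparing second smallest eigenvalues gives $\Delta(G)\ge\Delta_1-o(1)$, uniformly in $G$. The proof of Theorem 1 then bounds the bias by $\theta^*(\epsilon,\Delta_1)$. The ratio of this bound to the optimal value $\theta^*(\epsilon,\Delta(F_0))$ tends to one as $\epsilon\to0$.

*Unknown $\sigma$, $\epsilon$ and $\Delta$.* Let $G$ be any central model and let $0<\theta<\pi/6$. Call the pair $(G,\theta)$ *accepted* if

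$$F_n(A)>\tfrac12\quad\text{for all }A\in\mathscr A\text{ with }G(A)\ge\tfrac12[1+g_{\Delta(G)}(\theta)].$$

Put $k_1=1$ and $k_p=\sqrt2$ for $p\ge2$. Let $\tilde\beta_n$ be any unit vector such that

$$\sin\angle(\tilde\beta_n,\beta(G))\le k_p\sin\theta\quad\text{for every accepted }(G,\theta).\tag{12}$$

This definition involves no tuning constant.

**THEOREM 3.** *A solution of (12) always exists. For every central model $F_0$ and every $\epsilon$ satisfying (5) with $\Delta=\Delta(F_0)$,*

$$\sin\Theta(\tilde\beta;\epsilon,F_0)\le k_p\sin\theta^*(\epsilon,\Delta(F_0)).$$

**PROOF.** Two accepted pairs $(G_i,\theta_i)$ have normals $\beta^{(i)}$ at angle at most $\theta_1+\theta_2$. Otherwise the angle could be written as $\theta_1'+\theta_2'$ with $\theta_i\le\theta_i'\le\pi/4$, and Lemma 1 would give two disjoint sets, each of $F_n$-measure greater than $1/2$. Orient all accepted normals as described at the start of the Appendix.

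If $p=1$, the conditions (12) define pairwise intersecting closed arcs within a half circle. Such arcs have a common point.

For general $p$, consider finitely many accepted pairs and put $\gamma_i=\sqrt{\cos2\theta_i}$. By the concavity of $\log\cos$,

$$\beta^{(i)\prime}\beta^{(j)}\ge\cos(\theta_i+\theta_j)\ge\gamma_i\gamma_j .$$

We now argue as in the usual proof of Jung's theorem. By the minimax theorem, with $u$ ranging over probability vectors,

$$\max_{\|b\|\le1}\min_i\,(b'\beta^{(i)}-\gamma_i)=\min_u\Big(\Big\|\sum u_i\beta^{(i)}\Big\|-\sum u_i\gamma_i\Big)\ge0.$$

A maximizing $b$ is nonzero, and after normalization it satisfies (12) for these pairs. Compactness of the sphere gives a solution for all pairs.

Finally, let $F\in\mathscr F_\epsilon(F_0)$ and $\theta^*<\theta<\pi/6$. Every set tested for the pair $(F_0,\theta)$ has

$$F(A)\ge\tfrac12(1-\epsilon)[1+g_{\Delta(F_0)}(\theta)]>\tfrac12.$$

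By (7), this pair is almost surely accepted for all large $n$. Now let $\theta\downarrow\theta^*$. □

Thus, for bivariate data, one estimate attains the lower bound of Theorem 2(b) at all central models and all $\epsilon$ satisfying (5). By Theorem 2(c), in every dimension its $\overline B$ is less than half that of the optimally tuned M-estimate whenever $s(\epsilon)\le\Delta(F_0)^2$.

*Questions not settled here.* We have not determined the minimax bias when (5) fails, nor whether $k_p$ can be replaced by 1 for $p\ge2$. We also give no efficient algorithm for (9) or (12).

## APPENDIX

**Proof of Theorem 1.** For distributions $G_1,\dots,G_k$ with densities $f_i$, put

$$W(G_1,\dots,G_k)=\int\max_if_i .$$

Their $\epsilon$-neighborhoods have a common member exactly when $W\le1/(1-\epsilon)$. We need five lemmas. Lemma 1 treats two models. Lemma 2 is a calculus estimate used in Lemma 3, the testing inequality. Lemma 4 applies that inequality to ordinary regression, and Lemma 5 transfers the result to orthogonal regression.

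Write $\overline\Phi=1-\Phi$ and let $N,N'$ be independent standard normal variables. Three elementary facts will be used. First, $|\xi+r'N|$ is stochastically at least $r|N|$ when $r'\ge r\ge0$. Hence, for all real $\xi$,

$$E[2\Phi(|\xi+r'N|)-1]\ge P(|N'|\le r|N|)=\frac2\pi\arctan r.\tag{13}$$

Second,

$$\frac{x\overline\Phi(x)}{\phi(x)}=\int_0^\infty e^{-u-u^2/(2x^2)}\,du\quad\text{is increasing in }x>0\text{ and less than }1.\tag{14}$$

Third, lines whose pairwise angles are less than $\pi/3$ can be *oriented*, that is, represented by unit vectors whose inner products are all positive. To see this, give each vector a positive inner product with a fixed one. Any two then have inner product greater than $-1/2$, while its absolute value exceeds $1/2$.

**LEMMA 1.** *Let $G_1,G_2$ be central models, possibly with different error variances, whose normals are at angle $\theta_1+\theta_2$, with $\theta_1,\theta_2>0$. There are disjoint sets $A_1,A_2\in\mathscr A$ with $G_i(A_i)\ge\frac12[1+g_{\Delta(G_i)}(\theta_i)]$.*

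**PROOF.** Project onto the plane of the normals. Choose orthonormal coordinates $(Y,X)$ in which the normals are $(\cos\theta_1,-\sin\theta_1)'$ and $(\cos\theta_2,\sin\theta_2)'$. The projected laws are central models with these normals and with signal-to-noise ratios at least $\Delta(G_i)$.

By (10), the regression line of $Y$ on $X$ has positive slope under $G_1$ and negative slope under $G_2$. Let the two lines cross at $(y_0,x_0)$. Let $A_1$ and $A_2$ be the sets where $(Y-y_0)(X-x_0)$ is positive and negative, respectively. Conditioning on $X$ gives $G_i(A_i)=E\Phi(|\xi_i+r_i'N|)$ for some $\xi_i$, where $r_i'\ge c(\Delta(G_i))\sin2\theta_i$ by (10). Now apply (13). □

**LEMMA 2.** *Fix $y>0$. For $h\ge0$ put*

$$P(h)=\min\{1,e^{2h(h-y)}\},\qquad U(h)=\tfrac12\big[(1+P(h))\phi(h)-y\overline\Phi(h)\big],$$

*and let $\Psi(y)=\phi(y)-y\overline\Phi(y)>0$. Then*

(a) *$U(h)\le U(y)=\phi(y)-\frac12y\overline\Phi(y)$ for all $h\ge0$;*

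(b) *$U(h)\le2\Psi(y)$ for $0\le h\le1$.*

**PROOF.** For $h>y$ we have $U'(h)=(y/2-h)\phi(h)<0$. For $0<h<y$,

$$2U'(h)=(y-h)\phi(h)\Big[1-P(h)\frac{2y-3h}{y-h}\Big].$$

The bracket is positive on $[y/2,y)$. It is increasing on $(0,y/2)$, where both $P(h)$ and $(2y-3h)/(y-h)$ are positive and decreasing. So on any closed subinterval of $[0,y]$ the maximum of $U$ is at an endpoint. Part (a) follows because

$$U(y)-U(0)=\int_0^y(y/2-x)\phi(x)\,dx\ge0.$$

For (b) we use $\phi(1)\approx0.2420$ and $\overline\Phi(1)\approx0.1587$, which give $d_0=\phi(1)-\frac32\overline\Phi(1)>0$. If $y\le1$, then (14) yields $\frac32y\overline\Phi(y)\le\phi(y)$. This says that $U(y)\le2\Psi(y)$, and (a) applies.

If $y>1$, it suffices to check $h=0$ and $h=1$. Note that $\Psi(y)=\max_x[\phi(x)-y\overline\Phi(x)]$. At $x=\sqrt{2\log2}$ we have $\phi(x)=\phi(0)/2$ and $\overline\Phi(x)\approx0.1195<1/8$. Therefore $2\Psi(y)\ge\phi(0)-y/4=U(0)$.

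Next, $U(1)=\frac12[(1+e^{2-2y})\phi(1)-y\overline\Phi(1)]$ is negative for $y\ge2$. On $1\le y\le2$, the function $J(y)=2\Psi(y)-U(1)$ satisfies $J(1)=J'(1)=d_0>0$ and

$$J''(y)=2\phi(1)\big[e^{-(y^2-1)/2}-e^{-2(y-1)}\big]\ge0.$$

Hence $J>0$ on this interval. □

For $0<\rho\le1$ define

$$K_\rho(d)=2\rho^2\Big[2\Phi\Big(\frac{|d|}{2\rho}\Big)-1\Big],$$

and put $K_0=0$. Expressions with $\rho=0$ below are understood as limits. The concavity of $\Phi$ on $[0,\infty)$ gives $K_\rho\le K_1$.

**LEMMA 3.** *Let $w_1,\dots,w_k>0$ have sum one. Let $\rho_{ij}=\rho_{ji}\in[0,1]$ satisfy $\sum_iw_i\rho_{ij}^2\le1/2$ for every $j$. For $m\in R^k$ put*

$$t_i(m)=w_i\Big[1+\sum_jw_jK_{\rho_{ij}}(m_i-m_j)\Big].$$

*Then, for all $a_1,\dots,a_k\ge0$,*

$$\int\max_ia_i\phi(x-m_i)\,dx\ \ge\ \sum_ia_it_i(m).\tag{15}$$

**PROOF.** *Step 1: an extremal counterexample.* Let $D(m,a)$ be the left side of (15) minus the right side, and suppose that it takes a negative value. It is homogeneous in $a$, so we restrict $a$ to $[0,1]^k$. There $D$ is continuous and invariant under a common shift of the $m_i$. It is also bounded below, because $w_i\le t_i\le2w_i$. Hence, for a small $\delta>0$, the function

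$$D(m,a)+\delta(\max_im_i-\min_im_i)\tag{16}$$

attains a negative minimum. Fix a minimizer $(m,a)$.

By homogeneity, $\max a_i=1$. Shift $m$ so that some index with $a_i=1$ has $m_i=0$. Let $I_-$, $I_0$ and $I_+$ be the sets of indices with $m_i<0$, $m_i=0$ and $m_i>0$.

We have $a_i=1$ throughout $I_0$, since raising such an $a_i$ to 1 changes only the right side of (15). Also every $a_j$ is positive. Indeed, raising $a_j$ from 0 to $u$ adds at least $uw_j$ to the right side, and adds at most $\int[u\phi(x-m_j)-\phi(x)]_+dx=o(u)$ to the left side. Finally, $I_-$ and $I_+$ are not both empty, since then $D=0$.

*Step 2: first-order conditions.* Define

$$y_+=\min_{j\in I_+}\Big(\frac{m_j}2-\frac{\log a_j}{m_j}\Big)>0,\qquad \zeta_+=\sum_{j\in I_+}w_j\Big[1-\sum_{i\in I_0}w_iK_{\rho_{ij}}(m_j)\Big],$$

with $y_+=\infty$ and $\zeta_+=0$ if $I_+$ is empty. Define $y_-$ and $\zeta_-$ in the same way from $-m$. The maximum in (15) is attained only in $I_-$ for $x<-y_-$, only in $I_0$ for $-y_-<x<y_+$, and only in $I_+$ for $x>y_+$.

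Lowering all the $a_i$, $i\in I_0$, by the same small amount cannot decrease (16). Therefore

$$1-\overline\Phi(y_-)-\overline\Phi(y_+)\le\sum_{i\in I_0}t_i(m)=1-\zeta_--\zeta_+.$$

By symmetry, we reach a contradiction once we show that

$$\zeta_+>\overline\Phi(y_+)\quad\text{whenever }I_+\ne\emptyset.\tag{17}$$

Write $y=y_+$, and use the notation of Lemma 2 for this $y$. Move all the $m_j$, $j\in I_+$, to the left at unit speed. The derivative of the integral in (15) is the integral over $(y,\infty)$ of the $x$-derivative of its integrand, namely $-\phi(y)$. The penalty in (16) has derivative $-\delta$. Minimality therefore gives

$$\phi(y)<\sum_{j\in I_+}\sum_{i\notin I_+}w_iw_j(a_i+a_j)\,2\rho_{ij}\,\phi\Big(\frac{m_j-m_i}{2\rho_{ij}}\Big).\tag{18}$$

Let $\omega=\sum_{j\in I_+}w_j\in(0,1)$ and $\eta=1-2\omega$, so that $4\omega(1-\omega)=1-\eta^2$. For $j\in I_+$ put $h_j=m_j/2$. Let $E_j$ denote the average of a function of $\rho=\rho_{ij}$ over $i\notin I_+$, with weights $w_i/(1-\omega)$. Set

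$$\gamma_j=(1-\eta^2)\frac{E_j[\rho\,\phi(h_j/\rho)]}{\phi(h_j)},\qquad z_j=\omega\big[1-(1-\omega)E_jK_\rho(2h_j)\big].$$

In (18) we have $a_i\le1$ and $m_j-m_i\ge2h_j$. The definition of $y$ gives $a_j\le P(h_j)$. Also $K_\rho\ge0$. Consequently

$$\phi(y)<\sum_{j\in I_+}\frac{w_j}\omega\,\gamma_j\,\frac{1+P(h_j)}2\,\phi(h_j),\qquad\qquad \zeta_+\ge\sum_{j\in I_+}\frac{w_j}\omega\,z_j.\tag{19}$$

*Step 3: two bounds for each $j$.* Put $\eta_+=\max(\eta,0)$ and $t=(1+\eta_+)y/2$. We claim that

$$(1+\eta_+)z_j\ge\gamma_j\overline\Phi(h_j),\qquad\qquad \gamma_jU(h_j)\le\phi(y)-t\overline\Phi(y).\tag{20}$$

Given these bounds, (19) yields

$$\phi(y)-t\zeta_+<\sum_{j\in I_+}\frac{w_j}\omega\,\gamma_jU(h_j)\le\phi(y)-t\overline\Phi(y),$$

which is (17). It remains to prove (20), and we drop the index $j$.

Suppose first that $\eta\le0$. Since $0\le\gamma\le1-\eta^2\le1$ and $U(y)>0$, the second bound follows from Lemma 2(a). Using $K_\rho\le K_1$ and $2(1-\omega)\le1$, we get the first:

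$$z\ge\omega\big[1-2(1-\omega)(1-2\overline\Phi(h))\big]\ge(1-\eta^2)\overline\Phi(h)\ge\gamma\overline\Phi(h).$$

Now suppose that $\eta>0$. The hypothesis on the $\rho_{ij}$ gives $E\rho^2\le1/(1+\eta)$. As functions of $\rho$, $\rho^2$ increases and $1-2\overline\Phi(h/\rho)$ decreases, so their covariance is nonpositive. Hence

$$(1-\omega)EK_\rho(2h)=(1+\eta)E\big[\rho^2(1-2\overline\Phi(h/\rho))\big]\le1-2E\overline\Phi(h/\rho).$$

Thus $z\ge(1-\eta)E\overline\Phi(h/\rho)$. By (14), $\overline\Phi(h/\rho)\ge\rho\,\phi(h/\rho)\overline\Phi(h)/\phi(h)$. This proves the first bound in (20).

For the second, let $\ell=\min\{1,(1+h^2)/2\}$. The inequality $\rho^{-2}-1\ge\log\rho^{-2}$ gives

$$\rho\,\phi(h/\rho)/\phi(h)\le\rho^{1+h^2}\le\rho^{2\ell}.$$

By the inequalities of Jensen and Bernoulli,

$$\gamma\le(1-\eta)(1+\eta)^{1-\ell}\le(1-\eta)+\eta(1-\ell).$$

Here $1-\ell\le1/2$, and $1-\ell=0$ for $h\ge1$. If $U(h)>0$, the two parts of Lemma 2 now give

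$$\gamma U(h)\le(1-\eta)U(y)+\eta\Psi(y)=\phi(y)-t\overline\Phi(y).$$

If $U(h)\le0$, the same bound holds because its right side is positive. □

The next lemma has a geometric prototype in Linhart's (1977) theorem that a segment has the least mean width among convex sets of given circumradius; see Böröczky and Hug (2019). As in that theorem, one starts from the points touching the smallest enclosing sphere. Here each point carries its own intercept and its own distribution of the covariates. Lemma 3 allows this because the $t_i$ do not depend on the $a_i$.

**LEMMA 4.** *Let $G_1,\dots,G_k$ be Gaussian laws of $(Y,X)\in R\times R^p$. Suppose that under $G_i$,*

$$Y\mid X\sim N(\nu_i+b_i'X,\,1/q),\qquad \operatorname{Cov}(X)\ge\lambda I,$$

*with common $q,\lambda>0$. If $r$ is the radius of the smallest ball containing $b_1,\dots,b_k$, then*

$$W(G_1,\dots,G_k)\ge1+\frac2\pi\arctan\big(r\sqrt{\lambda q}\big).$$

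**PROOF.** Rescale so that $q=\lambda=1$, and assume $r>0$. The center of the smallest ball is a convex combination, with weights $w_i>0$, of some of the $b_i$ on its boundary. Discard the other laws, which cannot increase $W$. Put $\rho_{ij}=\|b_i-b_j\|/(2r)\le1$. Expanding the square about the center gives $\sum_iw_i\rho_{ij}^2=1/2$ for each $j$.

For each $x$, apply Lemma 3 with $m_i=\nu_i+b_i'x$ and with $a_i$ the density of $X$ at $x$ under $G_i$. Integration over $x$ gives

$$W\ge1+\sum_{i,j}w_iw_j\,E_{G_i}K_{\rho_{ij}}\big(\nu_i-\nu_j+(b_i-b_j)'X\big).$$

The argument of $K_{\rho_{ij}}$ is Gaussian with standard deviation at least $2\rho_{ij}r$. By (13), the expectation is at least $2\rho_{ij}^2(2/\pi)\arctan r$. Finally, $\sum_{i,j}2w_iw_j\rho_{ij}^2=1$. □

To use Lemma 4 we need a response direction in which the relevant models have the same conditional variance. A fixed point argument provides one.

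**LEMMA 5.** *Let $G_1,\dots,G_k\in\mathscr M(\sigma,\Delta)$ and $0<\theta<\pi/6$. If $W(G_1,\dots,G_k)\le1+g_\Delta(\theta)$, then some unit vector $e$ satisfies $\angle(e,\beta(G_i))\le\theta$ for all $i$.*

**PROOF.** Take $\sigma=1$ and $\kappa=1+\Delta^2$. Let $V_i$ be the covariance matrix of $G_i$ and $\beta^{(i)}$ its normal. Then

$$V_i\beta^{(i)}=\beta^{(i)},\qquad V_i\ge\kappa I-(\kappa-1)\beta^{(i)}\beta^{(i)\prime}.$$

If two normals are at angle $\psi>0$, Lemma 1 gives $W\ge1+g_\Delta(\psi/2)$. All pairwise angles are therefore at most $2\theta<\pi/3$, and we may orient the normals.

For a probability vector $u$, let $e(u)$ be the unit vector in the direction of $\sum u_i\beta^{(i)}$. Assign to $u$ the set of probability vectors supported on the indices that minimize $e(u)'V_i^{-1}e(u)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's (1941) theorem it has a fixed point $u$. Write

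$$e=e(u),\qquad q=\min_ie'V_i^{-1}e,\qquad T=\{i:u_i>0\}.$$

Then $e'V_i^{-1}e=q$ for every $i\in T$.

Let $\theta_i=\angle(e,\beta^{(i)})$ and $\bar\theta=\max_{i\le k}\theta_i$. Since $\|\sum u_j\beta^{(j)}\|\le1$, we have $e'\beta^{(i)}\ge\cos2\theta$, so $\bar\theta\le2\theta$. Suppose, for a contradiction, that $\bar\theta>\theta$. Inverting the bound on $V_i$ at an index attaining $\bar\theta$ gives

$$q\le1-(1-\kappa^{-1})\sin^2\bar\theta<1.\tag{21}$$

In particular, $\theta_i>0$ for $i\in T$. For these $i$ write $\beta^{(i)}=e\cos\theta_i+v_i\sin\theta_i$, where $v_i$ is a unit vector orthogonal to $e$. By the definition of $e$, we have $\sum_{i\in T}u_i(\sin\theta_i)v_i=0$.

Let $Y=e'Z$, and let $X$ be the projection of $Z$ on $e^\perp$. Under $G_i$, $i\in T$, the conditional variance of $Y$ given $X$ is $1/q$, and the regression slope $b_i\in e^\perp$ is determined by $V_i^{-1}e=q(e-b_i)$. Taking the inner product with $\beta^{(i)}$ gives

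$$-v_i'b_i=\frac{1-q}q\cot\theta_i\ge\frac{1-q}q\cot\bar\theta.$$

For any $b\in e^\perp$, some $i\in T$ has $v_i'b\ge0$, and for this index $\|b-b_i\|\ge-v_i'b_i$. The smallest ball containing the $b_i$, $i\in T$, thus has radius $r\ge q^{-1}(1-q)\cot\bar\theta$. Moreover, by (21),

$$\operatorname{Cov}_{G_i}(X)\ge[\kappa-(\kappa-1)\sin^2\bar\theta]\,I\ge\kappa q\,I.$$

Apply Lemma 4 to the models in $T$, with $\lambda=\kappa q$. Using (21) once more,

$$r\sqrt{\lambda q}\ge\sqrt\kappa\,(1-q)\cot\bar\theta\ge\frac{\kappa-1}{\sqrt\kappa}\sin\bar\theta\cos\bar\theta=c(\Delta)\sin2\bar\theta.$$

Since $\theta<\pi/6$, we have $2\theta<2\bar\theta\le4\theta<\pi-2\theta$, and so $\sin2\bar\theta>\sin2\theta$. Hence $W>1+g_\Delta(\theta)$, contrary to the hypothesis. □

**PROOF OF THEOREM 1.** By (5), for small $\delta>0$ there is an angle $\theta_\delta<\pi/6$ with

$$(1-\epsilon)[1+g_\Delta(\theta_\delta)]=1+(p+1)\delta,$$

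and $\theta_\delta\downarrow\theta^*$ as $\delta\downarrow0$. Let $G_1,\dots,G_k$, $2\le k\le p+1$, be distinct models that are $\delta$-compatible with $F$. The sets $A_i=\{f_i>f_j\text{ for all }j\ne i\}$ belong to $\mathscr A$, are disjoint, and cover $R^{p+1}$ up to a Lebesgue null set. By (8),

$$(1-\epsilon)W(G_1,\dots,G_k)=(1-\epsilon)\sum_iG_i(A_i)\le1+(p+1)\delta.\tag{22}$$

Lemma 5 shows that any $p+1$ compatible normals lie within angle $\theta_\delta$ of a common line. In particular, their pairwise angles are at most $2\theta_\delta$, and all compatible normals can be oriented.

Consider the closed spherical caps of radius $\theta_\delta$ about the oriented normals. A unit vector cannot lie in one cap and in the negative of another, because the two normals would then have negative inner product. So any $p+1$ caps have a common point. All the caps lie within $3\theta_\delta<\pi/2$ of one fixed normal, and central projection turns them into compact convex subsets of $R^p$. Helly's theorem states that such sets have a common point if every $p+1$ of them do. Therefore the function

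$$r_\delta(b)=\max_{\beta\in S_\delta(F)}\angle(b,\beta)$$

has minimum at most $\theta_\delta$.

As $\delta\downarrow0$, the compact sets $S_\delta(F)$ decrease to a set $S(F)$, which contains $\beta_0$. The 1-Lipschitz functions $r_\delta$ converge uniformly to $r_0(b)=\max_{\beta\in S(F)}\angle(b,\beta)$. Hence $\min r_0\le\theta^*$.

The minimizer of $r_0$ is unique up to sign. Indeed, two distinct minimizing lines could be oriented together with $S(F)$, and their normalized sum would give a strictly smaller value. Call the minimizer $\hat\beta^*(F)$. Since $\beta_0\in S(F)$, it satisfies (b).

By (7), almost surely for all large $n$,

$$S_{\delta_n/2}(F)\subset S_{\delta_n}(F_n)\subset S_{2\delta_n}(F).$$

The criterion in (9) thus converges uniformly to $r_0$, and $\hat\beta_n^*\to\hat\beta^*(F)$ up to sign.

Finally, $F_0$ is invariant under reflection in the hyperplane $\beta_0'z=\alpha_0$. By uniqueness, the line spanned by $\hat\beta^*(F_0)$ is invariant under $I-2\beta_0\beta_0'$, so it is parallel or orthogonal to $\beta_0$. Part (b) excludes the second case. This completes the proof of (a). □

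## REFERENCES

ADROVER, J. G. and RUIZ, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

BECKER, M. and STARK, E. L. (1978). On a hierarchy of quolynomial inequalities for tan x. *Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.* **602–633** 133–138.

BÖRÖCZKY, K. J. and HUG, D. (2019). A reverse Minkowski-type inequality. arXiv:1909.00782.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

FEKRI, M. and RUIZ-GAZEN, A. (2004). Robust weighted orthogonal regression in the errors-in-variables model. *J. Multivariate Anal.* **88** 89–108.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

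HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

KAKUTANI, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Math. J.* **8** 457–459.

LINHART, J. (1977). Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Arch. Math.* **29** 558–560.

MARONNA, R. A. (2005). Principal components and orthogonal regression based on robust scales. *Technometrics* **47** 264–273.

MARONNA, R. A. and YOHAI, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* **21** 965–990.

VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

ZAMAR, R. H. (1989). Robust estimation in the errors-in-variables model. *Biometrika* **76** 149–160.

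ZAMAR, R. H. (1992). Bias robust estimation in orthogonal regression. *Ann. Statist.* **20** 1875–1888.
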